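# On the Precision Cost of Reducing the Depth of ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every ReLU network can be rewritten exactly with two hidden layers, but integer weights then turn into fractions. For networks with $n$ inputs, the known constructions use a common denominator with $\Theta(n\log n)$ bits, whereas only about $\sqrt n$ bits were known to be necessary.

We close this gap. The cost of reducing to $k$ hidden layers is $\Theta(n^{1/(k-1)})$ bits for every fixed $k\ge 2$, and it is incurred already when a single layer is removed. For two hidden layers, we show that the denominator $\operatorname{lcm}(1,\dots,n-2)$ suffices, and we determine the exponent of every prime in the optimal output denominator up to one. In particular, the maximum of $n$ numbers has a two-hidden-layer network in which each weight has $O(\log n)$ bits.

## 1 Introduction

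When a neural network is moved to a different architecture, one would like to know which resources the move consumes. We study this for feedforward ReLU networks and *exact* representation, meaning that the new network must agree with the old one on every input. Such networks represent precisely the continuous piecewise linear functions (Arora et al., 2018).

Depth alone is no obstacle. Brunck et al. (2026), Tallavarjula & Rastegar (2026), and Zimmermann (2026) recently proved that two hidden layers suffice for every such function. Their constructions divide by large integers, and some division is unavoidable: with integer weights, the function
$$F_n=\max\{0,x_1,\dots,x_n\}$$
needs $\lceil\log_2(n+1)\rceil$ hidden layers (Haase et al., 2023). Reducing the depth of a quantized network therefore costs precision, however wide the new network may be.

To measure this cost, call an integer $M$ a *$k$-layer multiplier* of $f$ if $Mf$ is represented by a network with $k$ hidden layers and integer weights. Equivalently, $f$ has a network with $k$ hidden layers, integer hidden weights, and output weights with common denominator $M$. Let $\mu_k(n)$ be the least positive integer that is a $k$-layer multiplier of every integer-weight network with $n$ inputs. This is also the least positive $k$-layer multiplier of $F_n$ (Lemma 7).

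**Question 1.** How fast does $\mu_k(n)$ grow, and which prime powers divide it?

By Averkov et al. (2025), every prime $p$ with $p^k\le n$ divides $\mu_k(n)$. In the other direction, $\mu_2(n)$ divides $n!$ (Tallavarjula & Rastegar, 2026). For two hidden layers, this leaves the range from about $\sqrt n$ bits to about $n\log n$ bits; see the discussion in Brunck et al. (2026). Cheng (2026) asks for $\mu_2(n)$ explicitly and studies maxima of six and seven numbers.

In this article, we determine the order of the number of bits for every depth.

**Theorem 2.** *For every fixed $k\ge2$, as $n\to\infty$,*
$$\left(\tfrac12-o(1)\right)n^{1/(k-1)}\ \le\ \ln\mu_k(n)\ \le\ (2+o(1))\,n^{1/(k-1)}.$$

We also bound each prime separately. Let $v_p(M)$ be the exponent of the prime $p$ in $M$. Put $\Lambda(D)=\operatorname{lcm}(1,\dots,D)$, with $\Lambda(D)=1$ for $D\le1$.

**Theorem 3.** *For every $n\ge1$, the number $\mu_2(n)$ divides $\Lambda(n-2)$. Moreover, for every $k\ge2$ and every prime $p$, with $b=\lfloor p/2\rfloor+1$,*
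$$\left\lfloor\log_p\!\big(n+(p-1)^k-1\big)\right\rfloor-k+1\ \le\ v_p(\mu_k(n))\ \le\ \max\left\{0,\left\lfloor\log_p\frac{n}{b^{k-2}}\right\rfloor\right\}.$$

Theorem 3 leaves at most two values for the exponent if $k=2$ or $p=2$. For instance, $v_2(\mu_2(n))$ is $\lfloor\log_2n\rfloor$ or one less, whereas the bounds quoted above place it between $1$ and roughly $n$. To our knowledge, it was not known that the square of a prime can divide $\mu_k(n)$. Together with Cheng's network for $6F_6$, the theorem also gives $\mu_2(6)=6$, the seven-input case left open there.

Since $\Lambda(D)$ contains only small prime powers, the individual weights can be very short.

**Corollary 4.** *For all $n\ge1$ and $k\ge2$, the function $F_n$ has a network with $k$ hidden layers whose nonzero weights all have the form $\pm1/q$ with integers $1\le q\le2n^{1/(k-1)}$. For fixed $k$, every rational network with $k$ hidden layers for $F_n$ has a weight with denominator at least $(\frac12-o(1))n^{1/(k-1)}$.*

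An integer network for $F_n$ has logarithmic depth, so one might suspect that the cost builds up over many removed layers. In fact, one layer is enough.

**Theorem 5.** *For all $k,m\ge2$, there is a network with at most $km^{k-1}$ inputs, $k+1$ hidden layers, and weights in $\{-1,0,1\}$ whose $k$-layer multipliers are divisible by every prime $p\le m$.*

All these results allow arbitrary width. They settle the order of growth in Question 1, but not the exact value of $\mu_k(n)$.

**Outline** After fixing notation and reviewing related work, we explain our strategy in Section 2 and collect the polyhedral tools. Section 3.1 derives the obstruction behind the lower bounds. Sections 3.2 and 3.3 contain the construction, and Section 3.4 proves the results stated above. Section 4 discusses what remains open.

**Basic Notation for ReLU Networks** A network with $k$ hidden layers consists of $k+1$ affine maps, with $x\mapsto\max\{0,x\}$ applied coordinatewise between consecutive maps. The entries of the linear parts are its *weights*. Biases are arbitrary reals.

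We write $\operatorname{ReLU}^{\mathbb Z}_n(k)$ for the set of functions $\mathbb R^n\to\mathbb R$ represented with $k$ hidden layers and integer weights. This is a group under addition. It contains the affine functions with integer gradient and is stable under substituting such functions for the inputs. In particular, the $k$-layer multipliers of a function form an ideal of $\mathbb Z$. If all weights of a network with $k$ hidden layers have the common denominator $q$, then $q^{k+1}$ is a $k$-layer multiplier, as one sees by clearing denominators layer by layer (Averkov et al., 2025).

**Related Literature** Hertrich et al. (2021) conjectured that $F_n$ needs $\lceil\log_2(n+1)\rceil$ hidden layers even with real weights. Haase et al. (2023) proved the integer case using the parity of volumes, and Averkov et al. (2025) obtained bounds for $N$-ary fractions from volumes modulo a prime. Myrisiotis (2026) recast these arguments with tropical intersection products.

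Bakaev et al. (2026) refuted the conjecture with a two-hidden-layer network for five numbers that divides only by two. Rueß et al. (2026) reached twelve numbers, before the general collapse was proved. Bounds on width rather than precision are given by Safran (2026).

## 2 Proof Strategy and Theoretical Concepts

For the lower bounds, we use that $p$ divides $\binom{p^t}{i}$ for $0<i<p^t$. Averkov et al. (2025) used this fact to make a volume additive modulo $p$. Volumes modulo $p$ cannot detect $p^2$, however, since all positive-dimensional faces of a lattice polytope dilated by $p$ have normalized volume divisible by $p$. We therefore take $p$-th powers in a ring of polytopes and count weighted lattice points.

For the upper bounds, we work in the setting of the homological proof of Brunck et al. (2026). They assemble a simplex, one dimension at a time, from pyramids over parallelepipeds. In each dimension, a cycle of parallelepipeds has to be filled, and they make this possible by a new division. We divide only once. On the edges of the simplex we place a logarithm truncated at degree $D$, whose denominator is $\Lambda(D)$. It is additive up to an error of order $D+1$, and each filling uses up only one order.

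**Some Basic Notation** The support function of a polytope $P\subseteq\mathbb R^n$ is $h_P(x)=\max_{y\in P}x^\top y$. It satisfies $h_{P+Q}=h_P+h_Q$ and $h_{\operatorname{conv}(P\cup Q)}=\max\{h_P,h_Q\}$. A *lattice polytope* has its vertices in $\mathbb Z^n$. We set $e_0=0$ and $x_0=0$, and $e_1,\dots,e_n$ is the standard basis. Thus $F_n$ is the support function of $\Delta_n=\operatorname{conv}(e_0,\dots,e_n)$.

### 2.1 Integer Networks and Lattice Polytopes

Let $\mathcal P_0$ consist of the single lattice points. Let $\mathcal P_k$ consist of the finite Minkowski sums of polytopes $\operatorname{conv}(A\cup B)$ with $A,B\in\mathcal P_{k-1}$.

**Theorem 6** (Haase et al., 2023, Thm. 8, with Hertrich et al., 2021, Prop. 2.3). *If $P$ is a lattice polytope with $h_P\in\operatorname{ReLU}_n^{\mathbb Z}(k)$, then $P+A=B$ for some $A,B\in\mathcal P_k$.*

Write $[P]$ for the indicator function of $P$, and let $\mathcal A$ be the group of functions $\mathbb R^n\to\mathbb Z$ generated by the indicators of lattice polytopes. The rule $[P]\cdot[Q]=[P+Q]$ extends to a bilinear product on $\mathcal A$ (Groemer, 1977). This makes $\mathcal A$ a commutative ring with identity $1=[\{0\}]$.

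The next lemma follows from the decomposition of Wang & Sun (2005). Appendix A.1 checks that it respects integrality.

**Lemma 7.** *Every $k$-layer multiplier of $F_n$ is a $k$-layer multiplier of every integer-weight network with $n$ inputs.*

### 2.2 Polyhedral Chains Modulo Lower-Dimensional Polytopes

A *polyhedral $j$-chain* is an integer combination of oriented $j$-dimensional polytopes. Reversing an orientation changes the sign, and a polytope equals the sum of the cells of any subdivision; see Whitney (1957). Affine maps act on chains and commute with the boundary $\partial$, where images of smaller dimension count as zero. Coning with apex $0$ satisfies
$$\partial\operatorname{cone}(c)=c-\operatorname{cone}(\partial c)\qquad\text{for $j$-chains $c$ with } j\ge1.\tag{1}$$

For a linear subspace $U$ of dimension $j\ge1$, let $\mathcal S(U)$ be the group generated by the support functions of polytopes in $U$, modulo those of polytopes in $U$ of dimension less than $j$. Fix an orientation of each $U$.

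An oriented $j$-polytope $K$ has a translate in exactly one such $U$. Let $\langle K\rangle\in\mathcal S(U)$ be the class of the support function of this translate, negated if the orientations disagree. It does not depend on the chosen translate. Since $h_{K\cup L}+h_{K\cap L}=h_K+h_L$ whenever $K\cup L$ is convex, we obtain a translation-invariant homomorphism
$$c\mapsto\langle c\rangle\in\bigoplus_{\dim U=j}\mathcal S(U)$$
on $j$-chains.

The following is an integral version of Brunck et al. (2026, Lemma 3). Appendix A.2 gives a direct proof.

**Lemma 8.** *Let $c$ be a $j$-chain in a subspace of dimension $j\ge2$. If $\langle\partial c\rangle=0$, then $\langle c\rangle=0$.*

We must also recover the discarded lower-dimensional terms without dividing again. The *germ* of a piecewise linear function $f$ at $u$ is
$$f^u(x)=\lim_{t\downarrow0}\frac{f(u+tx)-f(u)}{t}.$$
The germ of $h_P$ at $u$ is the support function of the face of $P$ in direction $u$.

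**Lemma 9.** *Let $\mathcal N$ be a group of piecewise linear functions on $\mathbb R^n$, $n\ge1$, that is closed under taking germs. Let $f$ be an integer combination of support functions of polytopes of dimension less than $n$. If $f^u\in\mathcal N$ for all $u\ne0$, then $f\in\mathcal N$.*

The proof is in Appendix A.3.

## 3 Results and Proofs

### 3.1 A Congruence for Lattice Points

A polynomial is *integer-valued* if it maps lattice points to integers.

**Proposition 10.** *Let $p$ be a prime and $P$ a lattice polytope with $h_P\in\operatorname{ReLU}_n^{\mathbb Z}(k)$. Every integer-valued polynomial $\varphi$ of degree less than $(p-1)^k$ satisfies*
$$\sum_{u\in p^kP\cap\mathbb Z^n}\varphi(u)\equiv\varphi(0)\pmod p.$$

*Proof.* We first show that $C=\operatorname{conv}(A\cup B)$ satisfies
$$([C]-[A])\,([C]-[B])=0.\tag{2}$$
A point of $2C$ has the form $ta+(2-t)b$ with $a\in A$, $b\in B$, and $t\in[0,2]$. It lies in $A+C$ if $t\ge1$ and in $B+C$ otherwise. Hence $(A+C)\cup(B+C)=2C$. The intersection of these two sets contains $A+B$, and its support function is at most $\min\{h_A,h_B\}+h_C=h_A+h_B$. So the intersection is $A+B$, and (2) is inclusion–exclusion.

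Now work in $\mathcal A/p\mathcal A$, where taking $p$-th powers is additive. Let $I$ be the ideal generated by the elements $[\{v\}]-1$ with $v\in\mathbb Z^n$. We claim that
$$[C]^{p^k}\equiv1\pmod{I^{(p-1)^k}}\qquad\text{for all }C\in\mathcal P_k.\tag{3}$$
For $k=0$, this is the definition of $I$. Let $k\ge1$. Since (3) is preserved under Minkowski sums, we may assume $C=\operatorname{conv}(A\cup B)$ with $A,B\in\mathcal P_{k-1}$. Put
$$q=p^{k-1},\qquad r=(p-1)^{k-1},\qquad X=[C]-[A],\qquad Y=[B]-[A].$$
By induction, $[A]^q-1$ and $Y^q=[B]^q-[A]^q$ lie in $I^r$. Equation (2) says $X^2=XY$, so $X^{pq}=XY^{pq-1}$. Since $pq-1\ge(p-1)q$, this element lies in $I^{(p-1)r}$. Therefore
$$[C]^{pq}-1=X^{pq}+([A]^q-1)^p\in I^{(p-1)r},$$
which proves (3).

Theorem 6 gives $[P][A]=[B]$ with $A,B\in\mathcal P_k$. By (3), we get $[p^kP]=[P]^{p^k}\equiv1$ modulo $I^{(p-1)^k}$.

Finally, consider the additive map $\alpha\mapsto\sum_{u\in\mathbb Z^n}\alpha(u)\varphi(u)\bmod p$. Multiplying $\alpha$ by $[\{v\}]-1$ has the same effect as replacing $\varphi(u)$ by $\varphi(u+v)-\varphi(u)$, which lowers the degree. So the map vanishes on $I^{(p-1)^k}$, and it takes the same value on $[p^kP]$ and on $1$. ∎

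An analogue of the relation $X^2=XY$ for intersection products appears in Myrisiotis (2026).

**Example 11.** Take $p=k=2$, $\varphi=1$, and $P=2\Delta_8$. The polytope $4P$ contains $\binom{16}{8}=12870$ lattice points, an even number. Thus $2F_8\notin\operatorname{ReLU}_8^{\mathbb Z}(2)$, although every positive-dimensional face of $P$ has even normalized volume.

**Corollary 12.** *Let $P$ be a lattice polytope, $\varphi$ an integer-valued polynomial of degree less than $(p-1)^k$, and $t\ge k$. Suppose that, for all integers $s\ge0$,*
$$E(s):=\sum_{u\in sP\cap\mathbb Z^n}\varphi(u)=\sum_{i=0}^{p^t}c_i\binom si$$
*with integers $c_i$ and $p\nmid c_{p^t}$. Then $p^{t-k+1}$ divides every $k$-layer multiplier of $h_P$.*

*Proof.* Otherwise, after multiplying by a power of $p$, there is a multiplier $M>0$ with $Mp^k=mp^t$ and $p\nmid m$. Proposition 10, applied to $MP$, gives $E(mp^t)\equiv E(0)\pmod p$. By Lucas' theorem, $\binom{mp^t}{i}$ is congruent to $0$ for $0<i<p^t$ and to $m$ for $i=p^t$. Hence $E(mp^t)-E(0)\equiv mc_{p^t}\not\equiv0$, a contradiction. ∎

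### 3.2 Filling Cycles of Parallelepipeds

Let $S\subseteq\{0,\dots,n\}$ with $|S|\ge2$. Let $L_S$ be the lattice generated by the vectors $e_j-e_i$ with $i,j\in S$. Write $R_S$ for the ring of integer combinations of monomials $z^y$ with $y\in L_S$, and $J_S$ for its ideal generated by all $z^y-1$.

Let $C(S)=\bigoplus_jC_j(S)$ be the exterior algebra over $R_S$ on symbols $\varepsilon_{ij}$, one for each pair $i<j$ in $S$. It carries the Koszul differential, that is, the $R_S$-linear antiderivation with
$$\partial\varepsilon_{ij}=z^{e_j-e_i}-1.$$

We regard $\varepsilon_{ij}$ as the segment from $0$ to $e_j-e_i$. The product of $z^y$ and symbols with directions $u_1,\dots,u_d$ is then the parallelepiped $y+[0,u_1]+\dots+[0,u_d]$, oriented by $(u_1,\dots,u_d)$ and taken as zero if these are dependent. This assigns a polyhedral chain $|c|$ to each $c\in C_d(S)$. The Koszul differential is the boundary formula for a cube, so $|\partial c|=\partial|c|$.

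To record orders of vanishing, put
$$C_j^m(S)=J_S^{\,m-j}\,C_j(S),$$
where $J_S^a=R_S$ for $a\le0$. For each $m$, these groups form a subcomplex $C^m(S)$, which grows with $S$. All elements of degree zero count as cycles.

**Lemma 13.** *If $0\le j<m$, every cycle in $C_j^m(S)$ is the boundary of an element of $C_{j+1}^m(S)$.*

*Proof.* Let $o=\min S$ and $t_i=z^{e_i-e_o}-1$ for $i\in S\setminus\{o\}$. The ring $R_S$ arises from the polynomial ring $\mathbb Z[t]$ by inverting the elements $1+t_i$, and the $t_i$ generate $J_S$.

Let $K\subseteq C(S)$ be the $R_S$-subalgebra generated by the $\varepsilon_{oi}$, and put $K_j^a=J_S^{a-j}K_j$. Over $\mathbb Z[t]$, the Koszul complex of the variables $t_i$ resolves $\mathbb Z$ (Eisenbud, 1995, Ch. 17). Give each $t_i$ and each $\varepsilon_{oi}$ weight one. The differential preserves weight, and the part of any positive weight is exact. The complex $K^a$ is the localization of the sum of the parts of weight at least $a$. Hence $K^a$ is exact for $a\ge1$.

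For $o<i<l$ in $S$, replace $\varepsilon_{il}$ by
$$\gamma_{il}=\varepsilon_{il}-z^{e_o-e_i}(\varepsilon_{ol}-\varepsilon_{oi}).$$
This is a change of basis over $R_S$, and $\partial\gamma_{il}=0$. Thus $C^m(S)$ is the direct sum of the subcomplexes $K^{m-d}\wedge\gamma$, where $\gamma$ runs through the ordered products of $d$ distinct elements $\gamma_{il}$. Only summands with $d\le j<m$ are nonzero in degree $j$, and these are exact. ∎

### 3.3 Two Hidden Layers from a Truncated Logarithm

A *comparison form* in $x_0,\dots,x_n$ is an integer combination of functions $\max\{0,g\}$, where each $g$ is an integer combination of the functions $\max\{x_i,x_j\}$ with $0\le i\le j\le n$. Let $\mathcal N_n$ be the group of comparison forms with $x_0=0$.

This group is contained in $\operatorname{ReLU}_n^{\mathbb Z}(2)$ and contains the integer linear functions. It is closed under germs: a germ of $\max\{x_i,x_j\}$ is again of this type, and a germ of $\max\{0,g\}$ is $0$, $g^u$, or $\max\{0,g^u\}$.

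**Proposition 14.** *If $D\ge1$ and $n\le D+2$, then $\Lambda(D)F_n\in\mathcal N_n$.*

*Proof.* Put $N=\Lambda(D)$ and
$$\lambda(T)=N\sum_{i=1}^D\frac{(-1)^{i-1}}{i}(T-1)^i\in\mathbb Z[T].$$
Then $\lambda'(1)=N$. Moreover, $\lambda(XY)-\lambda(X)-\lambda(Y)$ is an integer polynomial in $X-1$ and $Y-1$. By the functional equation of the logarithm, it has no term of total degree at most $D$.

*Step 1: Chains for all faces.* For every $S=\{s_0<\dots<s_d\}\subseteq\{0,\dots,n\}$ with $d\ge1$, we construct $\Theta_S\in C_{d-1}(S)$. For $d=1$, let
$$\Theta_S=\lambda\big(z^{e_{s_1}-e_{s_0}}\big).$$
For $d\ge2$, we require
$$\Theta_S\in C_{d-1}^{D+1}(S),\qquad \partial\Theta_S=-\sum_{i=0}^d(-1)^i\,\Theta_{S\setminus\{s_i\}}.\tag{4}$$

The sum in (4) is a cycle in $C_{d-2}^{D+1}(S)$. For $d=2$, it has the form $\lambda(Y)-\lambda(XY)+\lambda(X)$ with monomials $X$ and $Y$, so it lies in $J_S^{D+1}$. For $d\ge3$, its terms lie in $C_{d-2}^{D+1}(S)$ by induction. Its boundary vanishes because each set obtained by deleting two elements of $S$ occurs twice with opposite signs. Since $d-2\le D$, Lemma 13 provides $\Theta_S$.

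*Step 2: Their cones.* Let $\Delta_S$ be the simplex with ordered vertices $e_{s_0},\dots,e_{s_d}$. We show by induction on $d$ that
$$\langle\operatorname{cone}|\Theta_S|\rangle=N\langle\Delta_S\rangle.\tag{5}$$
Let $d=1$ and $u=e_{s_1}-e_{s_0}$. The cone over the point $|z^{iu}|$, $i\ge0$, has support function $i\,h_{[0,u]}$. So the left side of (5) is $\lambda'(1)\langle\Delta_S\rangle$, as required.

Let $d\ge2$. We first note that $\langle|\Theta_S|\rangle=0$. For $d=2$, we have $\Theta_S\in J_SC_1(S)$, so $|\Theta_S|$ is a sum of differences of translates. For $d\ge3$, the chain consists of parallelepipeds of dimension at least two, whose support functions are sums of support functions of segments.

By (1), (4), and the induction hypothesis,
$$\langle\partial\operatorname{cone}|\Theta_S|\rangle=\sum_{i=0}^d(-1)^i\big\langle\operatorname{cone}|\Theta_{S\setminus\{s_i\}}|\big\rangle=N\langle\partial\Delta_S\rangle.$$
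Both $\operatorname{cone}|\Theta_S|$ and $\Delta_S-e_{s_0}$ lie in the $d$-dimensional span of $L_S$. Lemma 8 yields (5).

*Step 3: An exact identity.* Take $S=\{0,\dots,n\}$. The chain $\operatorname{cone}|\Theta_S|$ is an integer combination of pyramids with support functions of the form
$$\max\Big\{0,\ y^\top x+\sum_{(i,j)}\max\{0,x_j-x_i\}\Big\},\qquad y\in\mathbb Z^n.$$
These belong to $\mathcal N_n$. By (5), there is $g\in\mathcal N_n$ such that $f=NF_n-g$ is an integer combination of support functions of polytopes of dimension less than $n$.

We finish by induction on $n$ with $D$ fixed, starting from $F_0=0$. For $u\ne0$, the germ $F_n^u$ is the maximum of a proper subset of $x_0,\dots,x_n$. The identity
$$\max\{y_0,\dots,y_d\}=y_0+F_d(y_1-y_0,\dots,y_d-y_0)\tag{6}$$
turns a comparison form for $NF_d$ into one for $N\max\{y_0,\dots,y_d\}$. Hence $NF_n^u\in\mathcal N_n$, and so $f^u\in\mathcal N_n$. Lemma 9 gives $f\in\mathcal N_n$, and therefore $NF_n\in\mathcal N_n$. ∎

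To use more layers, we apply the block substitution of Rueß et al. (2026) and keep track of multipliers. Write $\max_\ell$ for the maximum of $\ell$ variables.

**Lemma 15.** *If $M>0$ is a $k$-layer multiplier of $\max_{2r}$, then $M\Lambda(\ell-3)$ is a $(k+1)$-layer multiplier of $\max_{\ell r}$ for every $\ell\ge1$.*

*Proof.* By Proposition 14 and (6), the function $\Lambda(\ell-3)\max\{y_1,\dots,y_\ell\}$ is a comparison form in $y_1,\dots,y_\ell$. Split the inputs into $\ell$ blocks of size $r$, and substitute for $y_i$ the maximum of block $i$, multiplied by $M$. Each $\max\{y_i,y_j\}$ is now $M$ times a maximum of at most $2r$ inputs, so it has an integer network with $k$ hidden layers. One more layer evaluates the comparison form. ∎

### 3.4 Proofs of Main Results

*Proof of Theorem 3.* Proposition 14 and Lemma 7 show that $\mu_2(n)$ divides $\Lambda(n-2)$.

For the upper bound on the exponent, start from $\max_2$, which has an integer network with one hidden layer. Apply Lemma 15 a total of $k-2$ times with $\ell=2b$. Since $2b-3<p$, this gives a $(k-1)$-layer multiplier of $\max_{2r}$, with $r=b^{k-2}$, that is not divisible by $p$.

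Apply the lemma once more with $\ell=\lfloor n/r\rfloor+1$. As $\ell r\ge n+1$, we obtain a $k$-layer multiplier of $F_n$. The exponent of $p$ in it is $v_p(\Lambda(\ell-3))\le\max\{0,\lfloor\log_p(n/r)\rfloor\}$, and $\mu_k(n)$ divides it.

For the lower bound, let $t=\lfloor\log_p(n+(p-1)^k-1)\rfloor$. We may assume $t\ge k$. Put $d=\min\{n,p^t\}$ and $a=p^t-d$, so that $0\le a<(p-1)^k$. Setting inputs to zero shows that $\mu_k(n)$ is a multiplier of $F_d$. For all $s\ge0$,
$$\sum_{u\in s\Delta_d\cap\mathbb Z^d}\binom{u_1}{a}=\binom{s+d}{d+a}=\sum_{i=0}^{p^t}\binom{d}{p^t-i}\binom si.$$
The coefficient of $\binom{s}{p^t}$ is $1$, so Corollary 12 shows that $p^{t-k+1}$ divides $\mu_k(n)$. ∎

*Proof of Theorem 5.* Define rooted trees as follows. The tree $T_0$ is a single node. The root of $T_t$ has as its subtrees $m-1$ copies of each of $T_0,\dots,T_{t-1}$. By induction, $T_t$ has $m^t$ nodes. Exactly $(m-1)^t$ of them have distance $t$ from the root, and none is farther away.

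Let $T'$ arise from $T_k$ by deleting all but one of the nodes at distance $k$. It has $m^k-(m-1)^k+1\le km^{k-1}$ nodes. Give each node $v$ an input $x_v$, and put
$$g_v=\max\Big\{0,\ x_v+\sum_{w\text{ child of }v}g_w\Big\}.$$
Let $G_{k,m}$ be the function at the root. It has a network with $k+1$ hidden layers and weights in $\{-1,0,1\}$, in which inputs are passed on through their positive and negative parts.

For a prime $p\le m$, the tree of $G_{k,p}$ is a subtree of the tree of $G_{k,m}$ with the same root. Setting the other inputs to zero turns $G_{k,m}$ into $G_{k,p}$. It therefore suffices to show that $p$ divides every $k$-layer multiplier when $m=p$.

By induction over the tree, $G_{k,p}$ is the support function of the lattice polytope
$$P=\{u\in[0,1]^{T'}:u_w\le u_v\text{ whenever $w$ is a child of $v$}\}.$$
Let $\varphi(u)=\prod_w(u_{\operatorname{parent}(w)}+1)$, where $w$ runs through the deleted nodes. Its degree is $(p-1)^k-1$.

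The sum $E(s)$ in Corollary 12 now counts the order-preserving maps from the whole tree $T_k$ to $\{0,\dots,s\}$. It is an integer-valued polynomial of degree $p^k$, and its coefficient $c_{p^k}$ is the number $e(T_k)$ of linear extensions of $T_k$ (Stanley, 1986). These numbers satisfy
$$e(T_t)=\frac{(p^t-1)!}{\prod_{i<t}\big((p^i)!\big)^{p-1}}\ \prod_{i<t}e(T_i)^{p-1}.$$
Adding $p-1$ copies of each of $1,p,\dots,p^{t-1}$ in base $p$ produces no carry. By Kummer's theorem, the multinomial coefficient is not divisible by $p$. Hence $p\nmid e(T_k)$, and Corollary 12 applies with $t=k$. ∎

*Proof of Theorem 2.* Let $\vartheta(x)=\sum_{p\le x}\ln p$. By the prime number theorem, $\vartheta(x)=(1+o(1))x$.

Let $m=\lfloor(n/k)^{1/(k-1)}\rfloor$. By Theorem 5, all primes up to $m$ divide $\mu_k(n)$, so $\ln\mu_k(n)\ge\vartheta(m)$. Since $k^{1/(k-1)}\le2$, the lower bound follows.

For the upper bound, we use Theorem 3 and $b\ge p/2$. If $p$ divides $\mu_k(n)$, then $p\le2n^{1/(k-1)}$. If $p^2$ divides it, then $p\le2n^{1/k}$. Every prime power dividing it is at most $n$. Consequently,
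$$\ln\mu_k(n)\le\vartheta\big(2n^{1/(k-1)}\big)+2n^{1/k}\ln n=(2+o(1))\,n^{1/(k-1)}.\qquad∎$$

*Proof of Corollary 4.* Let $c=\lceil n^{1/(k-1)}\rceil$ and $D=\max\{1,2c-3\}$. Then $D\le2n^{1/(k-1)}$ and $2c^{k-1}\ge n+1$. We construct, by induction on $i$, a network for the maximum of $2c^{i-1}$ inputs with $i$ h	idden layers and nonzero weights $\pm1/q$, $q\le D$. For $i=1$, the weights $\pm1$ suffice.

For the next layer, use the block substitution from Lemma 15 with $\ell=2c$ and unscaled block maxima. Integer coefficients are realized by taking several copies of a subnetwork. It remains to divide the output by $\Lambda(D)$. The integers $\Lambda(D)/q$ with $q\le D$ have greatest common divisor one, so $1/\Lambda(D)$ is an integer combination of the fractions $1/q$. Further copies realize this combination. For $i=k$, we obtain $F_n$ by setting the surplus inputs to zero.

Conversely, let $q$ be the product of the denominators of the weights in a rational network for $F_n$ with $k$ hidden layers. Then $\mu_k(n)$ divides $q^{k+1}$. With $m$ as in the previous proof, the largest prime up to $m$ therefore divides some denominator. This prime is $(1-o(1))m$. ∎

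## 4 Conclusions

Rewriting an integer network with $n$ inputs using $k$ hidden layers costs $\Theta(n^{1/(k-1)})$ bits in the worst case, for every fixed $k\ge2$. The lower bound comes from distinct primes, so it also applies to the common denominator when fractions are allowed in all layers. The number format matters greatly: if each weight carries its own denominator, logarithmically many bits per weight suffice for the maximum.

The two proofs reflect the same arithmetic. In the construction, a further factor $p$ is needed when the truncated logarithm reaches the next power of $p$. In the obstruction, it is forced when the lattice point count reaches the next such degree. Logarithms have long been used to turn Minkowski sums into ordinary sums (McMullen, 1989), and here their denominators govern the price of depth reduction.

We have not optimized the width, and for two hidden layers our bounds on each prime can still differ by one.

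**Question 16.** Is the lower bound on $v_p(\mu_k(n))$ in Theorem 3 attained whenever it is positive? In particular, is $v_2(\mu_2(n))=\lfloor\log_2n\rfloor-1$ for all $n\ge4$?

## References

- R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- G. Averkov, C. Hojny, and M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. *ICLR*, 2025.
- E. Bakaev, F. Brunck, C. Hertrich, J. Stade, and A. Yehudayoff. Better neural network expressivity: subdividing the simplex. *STOC*, 2026.
- F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- P. Cheng. Integral multipliers and arithmetic obstructions for two-hidden-layer ReLU maxima. arXiv:2611.27018, 2026.
- D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.
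- H. Groemer. Minkowski addition and mixed volumes. *Geometriae Dedicata* 6, 1977.
- C. Haase, C. Hertrich, and G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. *ICLR*, 2023.
- C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*, 2021.
- P. McMullen. The polytope algebra. *Advances in Mathematics* 78, 1989.
- D. Myrisiotis. A witnessing duality for ReLU network depth. arXiv:2610.38281, 2026.
- K. Rueß, G. Averkov, F. Brunck, M. Grillo, C. Hertrich, G. Loho, J. Stade, M. Stargalla, M. Sun, and M. Winter. Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651, 2026.
- I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. *COLT*, 2026.
- R. P. Stanley. Two poset polytopes. *Discrete & Computational Geometry* 1, 1986.
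- Tallavarjula and Rastegar. Preprint, 2026. Results as reported in Brunck et al. (2026) and Myrisiotis (2026, Sec. 1.3).
- S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory* 51, 2005.
- H. Whitney. *Geometric Integration Theory*. Princeton University Press, 1957.
- J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

## A Appendix: Deferred Proofs

### A.1 Proof of Lemma 7

By induction over the layers, using $\max\{0,g-h\}=\max\{g,h\}-h$, an integer network represents a difference of two maxima of affine functions with integer gradients.

Consider a maximum of at least $n+2$ such functions $\ell_i$. By Radon's theorem, there are disjoint nonempty index sets $A$ and $B$ whose gradients have intersecting convex hulls. Hence a convex combination of the $\ell_i$ with $i\in A$ differs by a constant from a convex combination of those with $i\in B$. After possibly exchanging the sets, $\max_{i\in A}\ell_i\ge\min_{i\in B}\ell_i$ holds everywhere. It follows that
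$$\sum_{T\subseteq B}(-1)^{|T|}\max_{i\notin T}\ell_i=0.$$
Indeed, at a given point, let $i_0\in B$ attain the minimum over $B$. The terms for $T$ and $T\cup\{i_0\}$ then cancel whenever $i_0\notin T$.

This identity expresses the maximum through shorter ones. Repeating it leaves an integer combination of maxima of at most $n+1$ affine functions with integer gradients. By (6), each multiplier of $F_n$ is a multiplier of all of these. ∎

### A.2 Proof of Lemma 8

Identify the subspace with $U=\mathbb R^{j-1}\times\mathbb R$. We construct a homomorphism
$$\omega\colon\bigoplus_{H\subset U,\ \dim H=j-1}\mathcal S(H)\to\mathcal S(U)$$
with $\omega\langle\partial c\rangle=\langle c\rangle$ for all $j$-chains $c$ in $U$. On vertical hyperplanes $H$, let $\omega$ be zero.

Otherwise, $H$ is the graph of a linear function $y\mapsto\alpha^\top y$. Let $G\subseteq H$ be a polytope with projection $B\subseteq\mathbb R^{j-1}$. For any $\beta$ with $\alpha^\top y+\beta>0$ on $B$, put
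$$W=\{(y,\tau):y\in B,\ 0\le\tau\le\alpha^\top y+\beta\}.$$
With $t_+=\max\{0,t\}$, we have
$$h_W(x,t)=h_G(x+t_+\alpha,\,0)+\beta t_+.$$
The term $\beta t_+$ is, up to sign, the support function of a polytope of dimension at most one. It vanishes in $\mathcal S(U)$ because $j\ge2$. The other term is linear in $h_G$, and $\dim W<j$ whenever $\dim G<j-1$. Hence $h_G\mapsto h_W$ induces a homomorphism $\mathcal S(H)\to\mathcal S(U)$. We choose its sign so that $\omega\langle G\rangle=\langle W\rangle$ when $G$ is oriented like the upper facet of $W$.

Now let $K\subseteq U$ be an oriented $j$-polytope, translated to lie above $\mathbb R^{j-1}\times\{0\}$. As a chain, $K$ is the sum of the regions between this hyperplane and its upper facets, minus the corresponding regions for its lower facets. Therefore $\langle K\rangle=\omega\langle\partial K\rangle$, and the lemma follows by linearity. ∎

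### A.3 Proof of Lemma 9

Fix a representation of $f$ as in the statement. Let $j<n$ be the largest dimension of its polytopes, and let $U_1,\dots,U_s$ be the distinct direction spaces of those of dimension $j$. We use lexicographic induction on $(j,s)$.

If $j=0$, then $f$ is linear and equals its germs, so $f\in\mathcal N$.

Otherwise, choose a nonzero vector $u$ that is orthogonal to $U_1$ but not to any of $U_2,\dots,U_s$. Taking the face in direction $u$ fixes the polytopes with direction space $U_1$, and sends all others to polytopes of dimension less than $j$. Thus $f-f^u$ has a representation with a smaller pair $(j,s)$.

For $w\ne0$, its germ $f^w-(f^u)^w$ belongs to $\mathcal N$. By induction, $f-f^u\in\mathcal N$. Since $f^u\in\mathcal N$, we conclude that $f\in\mathcal N$. ∎
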